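# A Sharp 0 dB Threshold for Adaptive Compressive Sensing of Congested Spectrum Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive radio looking for vacant channels can examine them one at a time, or it can digitize adaptively chosen linear mixtures of them. We determine when mixing is useful. Channels are independent and complex Gaussian, noise enters before mixing, and each analog sample is used in one measurement step. Each channel is vacant with probability $\epsilon$ and otherwise has an unknown signal-to-noise ratio (SNR) of at least $\gamma$. The radio selects $T$ channels from an unlimited supply, and pays for each sample and for each wrong selection.

If $\epsilon\le 2\ln2-1\approx0.386$ and $\gamma\le1$, a channel-by-channel sequential energy detector is *exactly* minimax among all adaptive linear receivers, for every $T$ and every penalty that justifies sensing. The threshold is sharp: if $\gamma>1$, $T\ge\gamma/(\gamma-1)$ and the penalty is large, mixing is strictly better. When all occupied channels have SNR $\gamma$, mixing gains at most a factor $1+\gamma/2$ over the sequential detector, whatever the occupancy. We also find the first-order sample complexity at every SNR when holes are rare, errors are rare and many holes are requested.

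## I. Introduction

### A. Background

Time spent locating a vacant channel (a spectrum hole) is time lost for transmission. There are two standard ways to shorten the search. *Adaptation* abandons unpromising channels early. *Compression* mixes channels in the analog domain, so that each digital sample carries information about many of them.

Tajer, Castro and Wang [1] studied congested bands, in which holes are rare and only a few are needed. They showed that adaptive single-channel measurements are much more efficient than uniform sampling. They also compared their budget favorably with that of compressive methods that reconstruct the spectrum.

That comparison leaves the basic question open, because a compressive receiver need not reconstruct anything. It can adapt its mixing weights, use several branches at once, and stop as soon as it has enough holes. Can any such receiver beat the best single-channel procedure? The difficulty is that mixed samples make the channel states dependent a posteriori, so the optimal control problem no longer separates across channels.

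### B. Related Works

One line of work observes a single channel at a time. Lai, Poor, Xin and Georgiadis [2] proved that repeating a sequential probability ratio test (SPRT), equivalently running a CUSUM test, is optimal for finding one target sequence. Malloy, Tang and Nowak [3] determined its sample complexity up to constants, as a search term plus a confirmation term. Caromi, Xin and Lai [4] showed that concatenated SPRTs are optimal for classifying a whole band without a deadline. These results do not cover mixed observations.

A second line designs mixed observations. Geng, Xu and Lai [5], [6] screen equally weighted pairs and then refine. In [5] they obtain gains for certain distributions and derive the asymptotic delay of the single-channel search. They leave open the choice of the weights and of the number of mixed sequences. Sharma and Murthy [7] apply group testing to lightly occupied bands. Ferrari and Scaglione [8] give greedy designs for a single-branch mixer in the Gaussian model used here. Cho, Xu and Lai [9] compare mixed and separate observations through error exponents.

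A third line studies the limits of mixing. Noise folding is known to degrade compressive reconstruction [10]. Simchi, Kochman and Sabag [11] found the exact gain of linear measurements, a factor $n/(n-1)$, for locating one Brownian drift among $n$ equally likely channels. There the signal changes a mean, whereas here it changes a variance. Closest in spirit is Ungar's theorem [12], which gives the exact prevalence above which individual testing is optimal in noiseless group testing. We know of no earlier exact cutoff for compressive spectrum sensing.

### C. Contribution

We allow arbitrary mixing matrices, any number of branches, mixing across blocks of time slots, and unrestricted adaptation between blocks. In the model of Section II we prove the following.

1. For $\epsilon\le2\ln2-1$ and $\gamma\le1$, the single-channel sequential scan is exactly minimax (Theorem 1).
2. For every $\gamma>1$, it is strictly suboptimal when $T\ge\gamma/(\gamma-1)$ and errors are sufficiently costly (Theorem 2).
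3. With equal powers, mixing gains at most a factor $1+\gamma/2$ over SPRTs, at any occupancy. For $\gamma\le1$ it gains nothing in classifying the whole band, even a sparsely occupied one, provided that the SPRT rejects only below vacancy probability $2\ln2-1$ (Theorem 3).
4. When holes and errors are rare and $T$ is large, mixing does not reduce the leading cost of discovering holes. It reduces the leading cost of confirming them exactly when the SNR exceeds a second threshold, about 3.35 dB (Theorem 4).

The proofs use two classical ideas: viewing an SPRT as a Bayes rule [13], and revealing all states but one. Difference-differential equations also have a long history in sequential testing [14]. There are two new steps. First, we divide the cost of each measurement among the channels according to their statistical leverages under the *true, unknown* covariance. This separates the problem across channels. Second, we prove that a diluted sample is never worth its reduced price at or below 0 dB.

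Section II states the problem, and Section III analyzes the single-channel baseline. Section IV contains the main results. Section V gives numerical examples, and Section VI concludes. The longer proofs are in the appendices.

## II. System Descriptions and Problem Statement

### A. System Setup

We use the channel model of [1]. There are $n\le\infty$ channels with independent states $Z_i$. Channel $i$ is a hole ($Z_i=0$) with probability $\epsilon\in(0,1)$ and is occupied ($Z_i=1$) otherwise. Given the states, the analog samples

$$X_i(j)\sim\mathcal N_{\mathbb C}(0,1+p_iZ_i),\qquad j=1,2,\dots$$

are independent. The powers are known only to lie in the class $\Psi(\gamma)=\{p:\ p_i\ge\gamma\text{ for all }i\}$.

A **linear receiver** works in steps. At each step it uses its past outputs and private randomness either to stop or to make a measurement. To measure, it chooses a finite vector $\mathbf X$ of previously unused samples and a complex matrix $\Phi$, and observes $\Phi\mathbf X$. The step costs the number of rows of $\Phi$, and $N$ denotes the total cost. We may assume that $\Phi$ has full row rank.

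A **narrowband receiver** reads one sample of one channel per step. Quantization or additional noise after mixing can be simulated by a linear receiver, so our lower bounds cover these as well.

### B. Spectral Monitoring Goal

On stopping, the receiver declares a set $\widehat{\mathcal U}$ of channels vacant. Let $C$ be the number of occupied channels in $\widehat{\mathcal U}$, which we call *collisions*.

In the **search problem**, $|\widehat{\mathcal U}|=T$, and $n=\infty$ unless stated otherwise, as in [2], [3]. For a penalty $\lambda>0$, the worst-case risk is

$$\mathcal R=\sup_{p\in\Psi(\gamma)}\big(\mathbb E_pN+\lambda\,\mathbb E_pC\big).$$

For $T=1$, $\mathbb EC$ is the error probability of [1]. We count expected samples, so our lower bounds also apply to the fixed budgets used there.

In the **mapping problem**, $n$ is finite and $\widehat{\mathcal U}$ is unrestricted. We then also count the number $F$ of holes outside $\widehat{\mathcal U}$.

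For $g>0$ define

$$h_g=\ln(1+g),\quad \rho_g=\frac g{1+g},\quad R_g=(1+g)^{1/g},\quad S_g=(1+g)R_g,$$

$$c_g=\frac{\rho_g}{R_g}=\frac g{S_g},\qquad D_g=h_g-\rho_g .$$

**An omitted subscript means $g=\gamma$.** As $g$ grows from $0$, $R_g$ decreases from $e$ and $S_g$ increases from $e$. Note that $R_1=2$. We set $\epsilon_*=2\ln2-1$ and $x_0=\ln\frac\epsilon{1-\epsilon}$, and $E$ denotes a unit-mean exponential variable.

## III. Narrowband Spectrum Detection

### A. Narrowband Sensing Procedure

Fix $a<b$. The test $\mathrm{SPRT}(a,b)$ tracks the log-odds $x$ that a channel is vacant, starting from $x_0$. While $x\in[a,b)$, it takes a sample $X$ and adds $h-\rho|X|^2$ to $x$. It accepts the channel as a hole when $x\ge b$ and rejects it when $x<a$.

The **scan with threshold $b$** applies $\mathrm{SPRT}(x_0,b)$ to channels $1,2,\dots$ until $T$ have been accepted. For $T=1$ this is the procedure of [2].

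### B. Exact Performance

Call an observation of $\mathcal N_{\mathbb C}(0,1+gZ)$ a *$g$-experiment* on $Z$. When $Z=1$, its log-likelihood ratio is distributed as $h_g-gE$. For a measure $\nu$ on $[a,\infty)$ with $\int e^{-y}\nu(dy)<\infty$, define

$$V(x)=\int\min\{e^{x-y},1\}\,\nu(dy),\qquad W(x)=\frac{V(x)}{1+e^x},$$

$$G_g(x)=V(x)-\mathbb E\,V(x+h_g-gE).$$

The function $W$ is bounded. By a change of measure, a $g$-experiment performed at log-odds $x$ lowers the expected value of $W$ by $G_g(x)/(1+e^x)$.

We now choose $\nu$ so that $W$ is the Bayes cost of $\mathrm{SPRT}(a,b)$. Let $m$ be the bounded solution of

$$m(y)=\begin{cases}c^{-1}(1+e^b)\,e^{-(y-b)/\gamma},&y\ge b,\\[2pt] 1+\gamma^{-1}\int_y^{y+h}m(z)\,dz,&y<b.\end{cases}\tag{1}$$

Since $h/\gamma<1$, the contraction principle shows that $m$ exists, is unique and is positive. Put $\tilde m=m\mathbf 1_{[a,\infty)}$ and

$$\nu(dy)=d\tilde m(y)+\gamma^{-1}\tilde m(y)\,dy,\qquad\text{so that}\qquad \tilde m(x)=\int_{y\le x}e^{(y-x)/\gamma}\nu(dy).\tag{2}$$

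This is a positive measure on $[a,b]$. It has an atom $m(a)$ at $a$, density $m(y+h)/\gamma$ on $(a,b)$, and an atom $(1+e^b)/\rho-1$ at $b$. Set

$$\lambda_0=\int e^{-y}\nu(dy)=\frac1\rho\int_a^\infty e^{-y}m(y)\,dy,\qquad \lambda_1=\int\nu(dy)=\frac1\gamma\int_a^\infty m(y)\,dy,\tag{3}$$

$$r_0(x)=\int_{y>x}e^{-y}\nu(dy),\qquad r_1(x)=\nu((-\infty,x]).$$

Then $V(x)=e^xr_0(x)+r_1(x)\le\min\{\lambda_0e^x,\lambda_1\}$. Define the *loss* of a test as its number of samples, plus $\lambda_0$ if it rejects a hole, plus $\lambda_1$ if it accepts an occupied channel.

**Lemma 1.** *Let $\nu$ be given by (1) and (2).*

*(i) $G(x)\le1+e^x$ for all $x$, with equality on $[a,b]$.*

*(ii) Started from $x$, $\mathrm{SPRT}(a,b)$ has expected loss $r_0(x)$ on a hole. On an occupied channel of power $p\ge\gamma$, its expected loss is at most $r_1(x)$, with equality for $p=\gamma$.*

*(iii) For $x=a$, the last bound improves to $r_1(a)-d(p)$, where $d$ is nondecreasing, $d(\gamma)=0$, and $d(p)>0$ for $p>\gamma$.*

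*Proof.* See Appendix A. ∎

For the scan, $a=x_0$, so $\epsilon r_0(a)+(1-\epsilon)r_1(a)=W(x_0)=\epsilon\lambda_0$. Also,

$$N+(\lambda_0+\lambda_1)C-\lambda_0T=\sum_{i\text{ visited}}\big(\text{loss}_i-\lambda_0\mathbf 1\{Z_i=0\}\big).$$

Whether a channel is visited is independent of its own state and samples, and the expected number of visited channels is finite. Hence the scan satisfies

$$\mathbb E_pN+(\lambda_0+\lambda_1)\mathbb E_pC\le\lambda_0T-(1-\epsilon)\sum_i\mathbb P_p(i\text{ visited})\,d(p_i),\tag{4}$$

with equality when all $p_i=\gamma$.

## IV. Compressive Spectrum Detection

### A. Apportioning the Sampling Budget

In this subsection all $p_i=\gamma$ and $\mathbb EN<\infty$. Consider a step with matrix $\Phi$. Let $\Phi_i$ consist of the columns that act on channel $i$, and let

$$Q=\sum_i(1+\gamma Z_i)\Phi_i\Phi_i^*$$

be the true covariance of the output. We charge channel $i$ the amount

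$$(1+\gamma Z_i)\operatorname{tr}\big(Q^{-1}\Phi_i\Phi_i^*\big).$$

These charges are nonnegative and add up to the number of rows of $\Phi$. So if $N_i$ is the total charge to channel $i$, then $\sum_iN_i=N$. The charges are used only in the analysis.

Let $\xi_i$ be the log-odds that channel $i$ is vacant, given the receiver's entire record and the states of all other channels.

**Lemma 2 (Decoupling).** *Suppose that $\nu$ and $\beta_0,\beta_1\ge0$ satisfy*

$$G_g(x)\le\beta_0\frac g\gamma e^x+\beta_1\frac{\rho_g}\rho\qquad\text{for all }x\text{ and all }0<g\le\gamma.\tag{5}$$

*Then every linear receiver satisfies $\mathbb E[\beta_{Z_i}N_i]\ge W(x_0)-\mathbb EW(\xi_i)$ for every $i$. For narrowband receivers, (5) is needed only at $g=\gamma$.*

*Proof.* Condition on the private randomness and on $(Z_j)_{j\ne i}$. The log-odds of channel $i$ still start at $x_0$.

In a given step, the output covariance is a known matrix $Q_0\succeq\Phi_i\Phi_i^*$ if $Z_i=0$, and is $Q_0+\gamma\Phi_i\Phi_i^*$ if $Z_i=1$. Let $g_l\in[0,\gamma]$ be the eigenvalues of $\gamma Q_0^{-1/2}\Phi_i\Phi_i^*Q_0^{-1/2}$. Whitening by $Q_0^{-1/2}$ and rotating to the eigenbasis turns the output into conditionally independent $g_l$-experiments on $Z_i$. In this basis the charge equals

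$$\sum_l\frac{g_l}\gamma\quad\text{if }Z_i=0,\qquad\qquad\sum_l\frac{\rho_{g_l}}\rho\quad\text{if }Z_i=1.$$

Reveal these experiments one at a time. Dividing (5) by $1+e^x$ shows that each lowers $W$, in conditional expectation, by at most the conditional expectation of $\beta_{Z_i}$ times its charge. Sum over the first $t$ steps and let $t\to\infty$, using bounded and monotone convergence. ∎

The next lemma compares a diluted experiment with a full one at any SNR.

**Lemma 3 (Dilution).** *For every $\nu$ and $0<g\le\gamma$,*

$$\frac{G_g(x)}{c_g}\le\frac{G(x)}c-\int_{y\le x}\big(e^{(y-x)/\gamma}-e^{(y-x)/g}\big)\nu(dy).$$

*Equality holds if $\nu$ has no mass above $x$. In particular, $G_g\le(c_g/c)\,G$.*

*Proof.* See Appendix B. ∎

The central estimate is the following.

**Lemma 4 (No Gain From Dilution).** *Let $\gamma\le1$, $e^a\le\epsilon_*/(1-\epsilon_*)$ and $b>a$. Then the measure given by (1) and (2) satisfies (5) with $\beta_0=\beta_1=1$.*

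*Proof.* See Appendix C. ∎

### B. Exact Performance

Take $\nu$ from (1) and (2), and let all $p_i=\gamma$. Since $V(x)\le\min\{\lambda_0e^x,\lambda_1\}$, the value $W(\xi_i)$ is at most the posterior expected penalty of either decision about channel $i$. Lemma 2 therefore gives

$$\beta\,\mathbb EN_i+\lambda_0\mathbb P(Z_i=0,\,i\notin\widehat{\mathcal U})+\lambda_1\mathbb P(Z_i=1,\,i\in\widehat{\mathcal U})\ge W(x_0)\tag{6}$$

in each of the following cases:

- $\beta=1$ for narrowband receivers, by Lemma 1.
- $\beta=1$ for linear receivers, under the conditions of Lemma 4.
- $\beta=S/e$ for linear receivers in general. This follows from Lemmas 1 and 3, because $c_g/c=(g/\gamma)(S/S_g)$, $S_g\ge e$ and $g/\gamma\le\rho_g/\rho$.

In the search problem take $a=x_0$, so that $W(x_0)=\epsilon\lambda_0$. Subtracting the second term of (6) from both sides and summing over $i$ gives

$$\beta\,\mathbb EN+(\lambda_0+\lambda_1)\,\mathbb EC\ge\lambda_0T.\tag{7}$$

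**Theorem 1 (Exact Optimality up to 0 dB).** *Let $\gamma\le1$, $\epsilon\le2\ln2-1$ and $T\ge1$, and put $\lambda_{\min}=1/(c\,\epsilon(1-\epsilon))$.*

*For every $\lambda>\lambda_{\min}$ there is $b>a=x_0$ with $\lambda_0+\lambda_1=\lambda$. The scan with this threshold minimizes $\mathcal R$ over all linear receivers, and*

$$\min\mathcal R=\lambda_0T.$$

*For $\lambda\le\lambda_{\min}$, selecting $T$ channels without sensing is optimal.*

*Proof.* By (3) and the representation (10) in Appendix C, $\lambda_0$ and $\lambda_1$ are continuous in $b$. As $b\downarrow a$ they tend to $1/(c\epsilon)$ and $1/(c(1-\epsilon))$. Also $\lambda_1\ge(1+e^b)/c\to\infty$ as $b\to\infty$. So the required $b$ exists.

By (7) with $\beta=1$, every linear receiver has $\mathcal R\ge\lambda_0T$. By (4), the scan attains this value.

Letting $b\downarrow a$ in (7) gives $\mathbb EN+\lambda_{\min}\mathbb EC\ge\lambda_{\min}(1-\epsilon)T$. For $\lambda\le\lambda_{\min}$, multiplying by $\lambda/\lambda_{\min}$ shows that $\mathcal R\ge\lambda(1-\epsilon)T$, which is the risk of not sensing. ∎

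**Remark 1.** The lower bound holds for every finite $n\ge T$. On a finite band, let the scan complete its list arbitrarily if it runs out of channels. It accepts each hole with probability at least $\rho$ (Appendix E). Its risk therefore exceeds $\lambda_0T$ by at most $\lambda T\,\mathbb P(\mathrm{Binomial}(n,\epsilon\rho)<T)$.

By (4) and (7), $\lambda_0T$ is the minimax risk among *narrowband* receivers for every $\gamma$ and $\epsilon$. Above 0 dB it can be beaten.

**Theorem 2 (Sharpness).** *Let $\gamma>1$, $\epsilon\in(0,1)$ and $T\ge\gamma/(\gamma-1)$. For all sufficiently large $\lambda$, some linear receiver has strictly smaller worst-case risk than the best narrowband receiver.*

*Proof.* See Appendix D. ∎

The same inequalities bound the saving in samples at equal reliability, for congested and uncongested bands alike.

**Theorem 3 (Agility).** *Let all $p_i=\gamma$, and let $\epsilon\in(0,1)$. Take as benchmark either a scan in the search problem, or $\mathrm{SPRT}(a,b)$ applied to every channel in the mapping problem. Let $\bar N$ be its expected number of samples.*

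*Suppose that a linear receiver has no larger $\mathbb EC$ than the benchmark and, in the mapping problem, no larger $\mathbb EF$. Then*

$$\mathbb EN\ge\frac{e}{(1+\gamma)^{1+1/\gamma}}\,\bar N\ge\frac{\bar N}{1+\gamma/2}.$$

*If moreover $\gamma\le1$ and $e^a\le\epsilon_*/(1-\epsilon_*)$, where $a=x_0$ for a scan, then $\mathbb EN\ge\bar N$.*

*Proof.* With $\beta=1$, the scan attains equality in (7), and by Lemma 1 the mapping benchmark attains equality in the sum of (6) over $i$. Comparing gives $\beta\,\mathbb EN\ge\bar N$ for each admissible $\beta$. Finally, $h_g\ge2g/(2+g)$ implies $(\ln S_g)'=(g-h_g)/g^2\le1/(2+g)$, so $S/e\le1+\gamma/2$. ∎

### C. Asymptotic Performance

Let $N^*(\epsilon,\delta,T)$ be the infimum of $\sup_p\mathbb E_pN$ over linear search receivers with $\sup_p\mathbb E_pC\le\delta T$. Define

$$\kappa=\frac{\gamma-\ln(1+\gamma)}{1+\gamma},\qquad D^*=\gamma\max_{0<g\le\gamma}\frac{D_g}g.$$

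The derivative of $D_g/g$ has the sign of $\rho_g^2-D_g$. This function starts at $0$, has derivative $g(1-g)/(1+g)^3$, and tends to $-\infty$. It therefore has a unique positive zero, $\gamma^*\approx2.163$ (3.35 dB). Thus $D^*=D$ for $\gamma\le\gamma^*$, while $D^*\approx0.2162\,\gamma>D$ for $\gamma>\gamma^*$.

**Theorem 4 (Tradeoff at Every SNR).** *Fix $\gamma>0$ and let $\epsilon,\delta\to0$. Uniformly in $T$,*

$$N^*(\epsilon,\delta,T)\ge(1-o(1))\,T\left(\frac1{\kappa\epsilon}+\frac{\ln(1/\delta)}{D^*}\right).$$

*The bound is asymptotically attained if $T\to\infty$. It is asymptotically attained by the scan, for any $T$, if $\gamma\le\gamma^*$ or $\epsilon\ln(1/\delta)\to0$. For narrowband receivers and any $T$, the optimum is asymptotic to the same expression with $D$ in place of $D^*$.*

*Proof.* See Appendix E. ∎

## V. Numerical Examples

The table evaluates the closed forms in Theorems 3 and 4.

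| $\gamma$ | Discovery constant $1/\kappa$ | Confirmation gain $D^*/D$ | General bound on the gain, $S/e$ |
|---|---|---|---|
| 0.1 | 234.6 | 1 | 1.05 |
| 1 | 6.52 | 1 | 1.47 |
| 2 | 3.33 | 1 | 1.91 |
| 10 | 1.45 | 1.45 | 5.14 |
| 100 | 1.06 | 5.96 | 38.9 |

At $\gamma=2$ there is no first-order gain, yet Theorem 2 gives a strict one. Suppose that two channels have just crossed a high acceptance threshold. By (16) in Appendix D, one sample of their difference lowers the expected loss of each by about $9/16$. The net saving is about $1/8$ of a sample.

## VI. Conclusions

In the Gaussian model of [1] with $\epsilon\le2\ln2-1$, channel-by-channel sensing is minimax among all linear receivers, for every number of holes and every penalty, if and only if the weakest protected user is no stronger than the noise. At higher SNR, with rare holes and rare errors, the first-order benefit of mixing is confined to confirming holes already found.

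We have not determined the exact optimum for $\gamma>1$, nor whether the scan remains exactly optimal there for $T=1$. We do not claim that the constant $2\ln2-1$ is the best possible. Receivers that store analog samples and measure them again are outside the model.

## Appendix A: Proof of Lemma 1

By the memoryless property, $\mathbb E(1-e^{-t+h_g-gE})_+=c_ge^{t/g}$ for $t\le h_g$. Hence, for every $\nu$,

$$G_g(x)=\int k_g(y-x)\,\nu(dy),\qquad k_g(t)=\begin{cases}c_ge^{t/g}-(1-e^{-t})_+,&t\le h_g,\\0,&t\ge h_g.\end{cases}\tag{8}$$

For $g=\gamma$, the first term of the kernel contributes $\rho\,\tilde m(x+h)$ by (2). Integrating the second term by parts gives

$$G(x)=\int_x^{x+h}\Big(\frac{e^{x-y}}\rho-\frac1\gamma\Big)\tilde m(y)\,dy.\tag{9}$$

Therefore, almost everywhere,

$$G'(x)=G(x)+\frac1\gamma\int_x^{x+h}\tilde m(y)\,dy-\tilde m(x).$$

By (1), $G'=G-1$ on $(a,b)$, and clearly $G'\ge G-1$ below $a$. So $e^{-x}(G(x)-1)$ is constant on $[a,b]$ and nondecreasing below $a$. For $x\ge b$, (8) gives $G(x)=c\,m(x)=(1+e^b)e^{-(x-b)/\gamma}$. This proves (i).

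The function $V$ is Lipschitz, with right derivative $e^xr_0(x)$. Differentiate the identity $G=1+e^x$ from the right and change measure. Then subtract the differentiated identity from the original one. For $x\in[a,b)$ these two operations give

$$r_0(x)=1+\mathbb E\,r_0(x+h-\rho E),\qquad r_1(x)=1+\mathbb E\,r_1(x+h-\gamma E).$$

The increments here are those of the SPRT on a hole and on an occupied channel of power $\gamma$. The functions $r_0,r_1$ are bounded and equal the terminal penalties outside $[a,b)$. Optional stopping gives the equalities in (ii).

At power $p\ge\gamma$ the increment is $h-\rho(1+p)E\le h-\gamma E$. Since $r_1$ is nondecreasing, the second identity becomes an inequality, and optional stopping completes (ii). Keeping the slack from the first sample gives (iii), with

$$d(p)=\mathbb E\,r_1(a+h-\gamma E)-\mathbb E\,r_1\big(a+h-\rho(1+p)E\big).$$

This is positive for $p>\gamma$ because $r_1$ jumps at $a$. ∎

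## Appendix B: Proof of Lemma 3

For $t\le0$ we have $k_g(t)/c_g=e^{t/g}$. By (8), it remains to show that $k_g(t)/c_g$ is nondecreasing in $g$ for each $t>0$.

This quantity is continuous in $g$ and vanishes when $h_g\le t$. For $0<t<h_g$, the identity $(\ln c_g)'=h_g/g^2$ gives

$$g^2\,\frac{\partial}{\partial g}\frac{k_g(t)}{c_g}=\frac{h_g}{c_g}(1-e^{-t})-te^{t/g}.$$

The right side is concave in $t\ge0$ and vanishes at $t=0$ and at $t=h_g$. It is therefore nonnegative in between. ∎

## Appendix C: Proof of Lemma 4

The case $g=\gamma$ is Lemma 1, so fix $0<g<\gamma$. Steps 1 and 2 hold for every $\gamma>0$ and are used again in Appendix D.

**Step 1: The profile near the upper threshold.** By linearity of (1),

$$m(y)=m_0(y-b)+(1+e^b)\,e^{y-b}\mu(y-b),\tag{10}$$

where $m_0$ and $\mu$ depend only on $\gamma$. The function $m_0$ vanishes on $[0,\infty)$ and solves the second line of (1) on $(-\infty,0)$. The function $\mu$ equals $c^{-1}e^{-t/\rho}$ for $t\ge0$ and satisfies

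$$\mu(t)=\frac1\gamma\int_0^he^u\mu(t+u)\,du,\qquad t<0.\tag{11}$$

Since $\int_0^he^u\,du=\gamma$, the right side of (11) is an average. Iterating the two equations from zero shows that, on $(-\infty,0)$,

$$1\le m_0\le\frac\gamma{\gamma-h},\qquad 0<\mu\le\frac1c.$$

From (11), $\mu$ is continuous on $(-\infty,0)$, $\mu(0-)=(R-1)/\rho$, and $\mu(t)+\rho\mu'(t)=\mu(t+h)$ for almost every $t<0$. Solving on the last interval gives

$$\mu(t)=\rho^{-1}e^{-t/\rho}\,(R-1+t/\gamma),\qquad-h\le t<0.\tag{12}$$

In particular, $\mu$ is log-concave on $[-h,0)$. Define

$$\zeta(t)=\frac1g\int_{-\infty}^te^{(u-t)/\rho_g}\mu(u)\,du,\qquad J(x)=\frac1g\int_{-\infty}^xe^{(y-x)/g}\tilde m(y)\,dy.$$

On $(-\infty,0)$, the function $\zeta$ satisfies (11) and $(1+g)\zeta+g\zeta'=\mu$. By (2) and Fubini's theorem, Lemma 3 reads

$$\frac{G_g(x)}{c_g}\le\frac{G(x)}c-\Big(1-\frac g\gamma\Big)J(x),\qquad\text{with equality for }x\ge b.\tag{13}$$

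We next compute $\zeta(0)$. Put $\alpha=1/g-1/\gamma$ and $I=g\zeta(0)$. Multiply $\mu+\rho\mu'=\mu(\cdot+h)$ by $e^{t/\rho_g}$ and integrate over $t<0$:

$$R-1-\rho\alpha I=e^{-h/\rho_g}\Big(I-\frac1{c\alpha}\Big)+\frac1{\gamma\alpha}.$$

This rearranges to $(1/c-\alpha I)(\rho\alpha+e^{-h/\rho_g})=1/g$, that is,

$$\frac1c-\Big(1-\frac g\gamma\Big)\zeta(0)=\frac{1+\gamma}\varphi,\qquad\varphi:=\gamma-g+g(1+\gamma)^{-1/g}.\tag{14}$$

**Step 2: The origin of the threshold.** We claim that

$$\Theta(\gamma):=S_g\varphi-\gamma(1+\gamma)\quad\begin{cases}\ge0,&g<\gamma\le1,\\<0,&1\le g<\gamma.\end{cases}\tag{15}$$

Hold $g$ fixed. The derivative $\Theta'(\gamma)=S_g\big(1-(1+\gamma)^{-1-1/g}\big)-1-2\gamma$ is concave, and

$$\Theta(g)=0,\qquad\Theta'(g)=(1+g)(R_g-2),\qquad\Theta''(g)=1/g-2.$$

If $g\ge1$, then $\Theta'<0$ on $(g,\infty)$, which proves the second case.

If $g<1$, then $\Theta'(g)>0$, and $\Theta'$ changes sign at most once on $[g,1]$. It therefore suffices to show $\Theta(1)\ge0$, that is,

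$$f(g):=S_g\,(1-g+g2^{-1/g})\ge2.$$

Since $f(1)=2$, it is enough to show that $f$ is nonincreasing on $(0,1]$. Introduce the increasing function

$$q(u)=\frac{(1+u)(u-h_u)}{u^2}=\int_0^1\frac{(1+u)t}{1+ut}\,dt,\qquad q_1:=q(1)=1-\epsilon_*.$$

With $\theta=1/g\ge1$ and $\ell=\ln2$,

$$(\ln f)'(g)=\frac{q(g)}{1+g}-\frac{1-2^{-\theta}(1+\theta\ell)}{1-g+g2^{-\theta}}.$$

Because $q(g)\le q_1$, this is nonpositive whenever

$$\chi(\theta):=2^\theta\big((1-q_1)\theta+1+q_1\big)-(\theta+1)(1+\theta\ell)-q_1\ge0.$$

Now $\chi(1)=0$, $\chi'(1)=5\ell-3>0$, and $\chi''\ge4\ell^2-2\ell>0$ on $[1,\infty)$. This proves (15).

**Step 3: Reduction.** From now on $\gamma\le1$. Set

$$\sigma_1=\frac{S-S_g}{\gamma-g},\qquad\sigma_0=(1+\gamma)\frac{R_g-R}{\gamma-g},\qquad\Lambda(x)=J(x)-\sigma_1e^x+\sigma_0.$$

The desired inequality is $G_g(x)/c_g\le e^xS_g/\gamma+R_g/\rho$. Lemma 1 gives $G(x)/c\le e^xS/\gamma+R/\rho$. So by (13), the desired inequality holds wherever $\Lambda(x)\ge0$. By (8), $G_g$ decreases beyond $b$, so it suffices to prove $\Lambda\ge0$ on $(-\infty,b]$.

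We have $S_u'=R_uq(u)$ and $-(1+u)R_u'=R_u(1-q(u))$. Let $\bar R\ge2$ be the mean of $R_u$ over $[g,\gamma]$. Then $\sigma_1\le(1-\epsilon_*)\bar R$ and $\sigma_0\ge\epsilon_*\bar R$. Also, $(1+g)\sigma_1$ is at most the mean of the increasing function $S_uq(u)$. Hence

$$\sigma_1e^a\le\sigma_0,\qquad\sigma_0>0.77,\qquad(1+g)\sigma_1\le Sq(\gamma)\le4q_1<2.5.$$

Since $R\ge2$ and $\rho\le1/2$, formula (12) gives

$$\mu(-h)=\frac S\rho\Big(R-1-\frac h\gamma\Big)\ge Sq(\gamma)\ge(1+g)\sigma_1,\qquad\mu(0-)\ge2.$$

**Step 4: A minimum principle.** Suppose that a continuous function on $(-\infty,0)$ satisfies (11) for $t<-h$ and is at least $v$ on $[-h,0)$. Then it is at least $v$ on all of $(-\infty,0)$. Otherwise, for some $\eta>0$, there would be a largest point where it is at most $v-\eta$. At that point it would be an average of strictly larger values, which is impossible.

Applying this to $\mu$, and using log-concavity on $[-h,0)$, we obtain

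$$\mu\ge\min\{(1+g)\sigma_1,2\}\ge(1+g)\sigma_1-\tfrac12\qquad\text{on }(-\infty,0).$$

We next show that $\zeta\ge\sigma_1$ on $(-\infty,0]$. By the same principle, $\zeta$ attains its minimum over this half-line at some $t_0\in[-h,0]$.

If $t_0=0$, then by (14) the inequality $\zeta(0)\ge\sigma_1$ is equivalent to $\Theta(\gamma)\ge0$, which holds by (15).

If $t_0<0$, then $\zeta'(t_0)=0$, so $(1+g)\zeta(t_0)=\mu(t_0)$. Suppose that $\mu(t_0)<\mu(-h)$. Log-concavity then makes $\mu$ strictly decreasing on $[t_0,0)$. On $(t_0,0)$ we would have

$$\frac d{dt}\Big[e^{t/\rho_g}\big(\zeta(t)-\zeta(t_0)\big)\Big]=\frac{e^{t/\rho_g}}g\big(\mu(t)-\mu(t_0)\big)<0,$$

contradicting minimality. Therefore $(1+g)\zeta(t_0)\ge\mu(-h)\ge(1+g)\sigma_1$.

**Step 5: The lower threshold.** For $x\le a$ we have $\Lambda(x)=\sigma_0-\sigma_1e^x\ge0$.

By (10), $m(y)\ge1+e^y\mu(y-b)$ for $y<b$. Hence, on $(a,b)$,

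$$\Lambda+g\Lambda'=m-(1+g)\sigma_1e^x+\sigma_0\ge1.77-e^x/2.$$

So $e^{x/g}\Lambda(x)$ increases as long as $e^x\le3$, and $\Lambda\ge0$ in that range.

It remains to treat $x\le b$ with $e^x>3$. Put $z=e^{-(x-a)/g}$. Since $e^a<2/3$, we have $z\le4^{-1/\gamma}$. The lower bound on $m$ gives

$$J(x)\ge1-z+e^x\zeta(x-b)-z\,e^a\zeta(a-b).$$

Here $\zeta(x-b)\ge\sigma_1$ by Step 4, and $\zeta(a-b)\le1/c=R(1+1/\gamma)\le e\,2^{1/\gamma}$. Therefore

$$\Lambda(x)\ge1+0.77-\tfrac14-\tfrac e3>0.\qquad∎$$

## Appendix D: Proof of Theorem 2

Let $k=\lceil\gamma/(\gamma-1)\rceil\le T$, $w=(k-1)/k$ and $g=\gamma w$. Then $1\le g<\gamma$. Take $a=x_0$, and choose $b$ with $\lambda_0+\lambda_1=\lambda$ as in the proof of Theorem 1. Then $b\to\infty$ as $\lambda\to\infty$.

By (3) and (10), $\lambda_0=O(b)$ and $J(b)\le\gamma/(\gamma-h)+(1+e^b)\zeta(0)$. The equality case of (13), with (14) and (15), gives

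$$\frac{G_g(b)}{1+e^b}\ge\omega-O(e^{-b}),\qquad\omega:=\frac{c_g(1+\gamma)}\varphi=w\,\frac{\gamma(1+\gamma)}{S_g\varphi}>w.\tag{16}$$

Fix $\eta>0$ with $e^{-2\eta}\omega>w$. For $x\ge b$ we have $G_g(x)=G_g(b)e^{-(x-b)/g}$. Hence $G_g(x)/(1+e^x)\ge e^{-2\eta}\omega-O(e^{-b})$ on $[b,b+\eta]$.

**The receiver.** Run the scan on channels $1,\dots,k$. Let $\mathcal A$ be the event that their final statistics $x_1,\dots,x_k$ all lie in $[b,b+\eta]$. This event has positive probability. On $\mathcal A$, with a probability $\vartheta>0$ to be chosen, do the following.

1. Take fresh samples $X_1,\dots,X_k$ of these channels, with average $\bar X$, and measure all the differences $X_i-\bar X$. This requires $k-1$ rows.
2. Set $U_i=|X_i-\bar X|^2/w$ and $x_i'=x_i+h_g-\rho_gU_i$.
3. Resume the SPRT of each channel from $x_i'$, and let its outcome replace the earlier decision.

In all cases, then continue the scan from channel $k+1$ until $T$ channels are accepted.

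**Its risk.** Lemma 1 and the accounting behind (4) give

$$\mathbb E_pN+\lambda\mathbb E_pC\le\lambda_0T-(1-\epsilon)\sum_{i\le k}d(p_i)+\vartheta\Delta(p),\tag{17}$$

where

$$\Delta(p)=\mathbb E_p\Big[\mathbf 1_{\mathcal A}\Big(k-1+\sum_{i\le k}\big(r_{Z_i}(x_i')-r_{Z_i}(x_i)\big)\Big)\Big].$$

First let $p_1=\dots=p_k=\gamma$, and condition on a record in $\mathcal A$. The $k$ states are independent, and each is occupied with probability at most $e^{-b}$.

If the other $k-1$ channels are holes, then $U_i$ is exponential with mean $1+gZ_i$. The update is then a $g$-experiment, and the $i$th summand has mean $-G_g(x_i)/(1+e^{x_i})$. In every case that summand is at most $\lambda_0$, because $0\le r_0\le\lambda_0$ and $r_1(x_i)=\lambda_1$ is the maximum of $r_1$. The conditional mean of the inner expression in $\Delta$ is thus at most

$$k-1-ke^{-2\eta}\omega+O(be^{-b}).$$

This is negative for large $b$. Fix such a $b$, so that $\Delta(\gamma,\dots,\gamma)<0$.

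The function $\Delta$ depends only on $p_1,\dots,p_k$ and is at most $k(1+\lambda)$. It is continuous, by Scheffé's lemma applied to the densities of the stopped records. So there is $\eta'>0$ such that $\Delta\le-\eta'$ whenever $\max_{i\le k}p_i\le\gamma+\eta'$.

Choose $\vartheta\in(0,1]$ with $\vartheta k(1+\lambda)<(1-\epsilon)\,d(\gamma+\eta')$. Then the right side of (17) is below $\lambda_0T$ by a positive amount, uniformly over $\Psi(\gamma)$. Since $\lambda_0T$ is the narrowband minimax risk, the theorem follows. ∎

## Appendix E: Proof of Theorem 4

For the lower bound let all $p_i=\gamma$ and $a=x_0<0$. We bound the charges to occupied channels and to holes separately, and then add them.

**Charges to occupied channels.** Use (2) with $\tilde m=\frac\gamma{\gamma-h}\mathbf 1_{[a,\infty)}$. The kernel in (9) is nonnegative and has integral $1-h/\gamma$, so $G\le1$. Lemma 3 gives $G_g\le c_g/c\le\rho_g/\rho$. Thus Lemma 2 applies with $\beta_0=0$ and $\beta_1=1$.

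For this measure, $e^{-x}V(x)$ is nonincreasing and equals $e^{-a}/\kappa$ for $x\le a$. Also $V(0)=(1+\gamma-a)/(\gamma-h)=O(\ln(1/\epsilon))$. Hence

$$\mathbb E[N_i;Z_i=1]\ge\mathbb E\Big[\frac{e^{-a}}\kappa-e^{-\xi_i}V(\xi_i);\,Z_i=0\Big]\ge\frac{1-o(1)}{\kappa\epsilon}\,\mathbb P(Z_i=0,\ \xi_i\ge0).$$

Let $u_i=\mathbb P(i\in\widehat{\mathcal U},Z_i=0)$ and $v_i=\mathbb P(i\in\widehat{\mathcal U},Z_i=1)$. Then $\sum u_i\ge(1-\delta)T$ and $\sum v_i\le\delta T$. Since $\xi_i$ is a posterior log-odds, $\mathbb P(i\in\widehat{\mathcal U},Z_i=0,\xi_i<0)\le v_i$. Therefore

$$\sum_i\mathbb E[N_i;Z_i=1]\ge(1-o(1))\frac{(1-2\delta)T}{\kappa\epsilon}.$$

**Charges to holes.** A $g$-experiment has Kullback–Leibler divergence $D_g\le D^*g/\gamma$ of its law under $Z_i=0$ from its law under $Z_i=1$. Apply the chain rule to the experiments in the proof of Lemma 2, and then apply data processing to the event $\{i\in\widehat{\mathcal U}\}$. With $\mathrm{kl}$ denoting binary divergence,

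$$D^*\,\mathbb E[N_i;Z_i=0]\ge\epsilon\,\mathrm{kl}\Big(\frac{u_i}\epsilon\,\Big\|\,\frac{v_i}{1-\epsilon}\Big)\ge u_i\ln\frac{u_i}{v_i}.$$

The last step uses $\mathrm{kl}(s\|t)\ge s\ln(s/t)-s$ and $\epsilon\le1/(1+e)$. The log-sum inequality now gives

$$\sum_i\mathbb E[N_i;Z_i=0]\ge\frac{(1-\delta)T}{D^*}\ln\frac{1-\delta}\delta.$$

Adding the two bounds proves the lower bound. For narrowband receivers only $g=\gamma$ occurs, so $D$ replaces $D^*$.

**Performance of the scan.** At power $\gamma$, the undershoot of the statistic below $a$ is exponential with mean $\gamma$. A change of measure shows that a hole is rejected with probability at most $\mathbb Ee^{-\gamma E}=1-\rho$. So a hole is accepted with some probability $\pi\ge\rho$.

By Wald's identity, a hole takes at most $\pi(b-a+h)/D$ samples on average. At power $\gamma$, the walk without an upper threshold falls below $a$ after $\gamma/(\gamma-h)$ samples on average. A larger power only lowers the path. Hence every occupied channel takes at most $\gamma/(\gamma-h)$ samples on average. By the same coupling and a change of measure, it is accepted with probability at most $e^{a-b}\pi$.

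At most $T$ holes are accepted, so the expected number of visited channels is at most $T/(\epsilon\pi)$. For all $p\in\Psi(\gamma)$ we obtain

$$\mathbb E_pN\le T\Big(\frac1{\kappa\epsilon}+\frac{b-a+h}D\Big),\qquad\mathbb E_pC\le Te^{-b}.\tag{18}$$

Taking $b=\ln(1/\delta)$ proves the claims about the scan and about narrowband receivers.

**Pooled confirmation.** Fix integers $1\le r\le k$. Put $w=r/k$ and $g=\gamma w$, and fix $\eta\in(0,g)$. Let $\Phi$ consist of $r$ rows of the unitary $k\times k$ Fourier matrix, so that its columns satisfy $\|\phi_i\|^2=w$.

Let $\mathbf X$ hold one sample from each of $k$ channels. The statistic $U_i=|\phi_i^*\Phi\mathbf X|^2/w$ is exponential. Its mean is $1$ if all $k$ channels are holes. Its mean is at least $1+g$ if channel $i$ is occupied, whatever the other states are. Set

$$t=\frac{1+\eta}{1+g},\qquad I_\eta=t-1-\ln t,\qquad L=\Big\lceil\frac{\ln(1/\delta)}{I_\eta}\Big\rceil.$$

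Obtain a batch of $k$ candidates by scanning unused channels with $b=\ln(1/\epsilon)$. Measure the batch $L$ times through $\Phi$. Keep it if the empirical mean of every $U_i$ is at most $1+\eta$. Repeat until $\lceil T/k\rceil$ batches have been kept, and output $T$ of their channels.

Conditionally on the past, and uniformly in $p$, each batch has the following properties.

- By (18), it costs at most $k(1+o(1))/(\kappa\epsilon)+rL$ samples on average, and contains at most $k\epsilon$ occupied channels on average.
- It is kept with probability $1-o(1)$, by the law of large numbers.
- If it contains an occupied channel, it is kept with probability at most $e^{-LI_\eta}\le\delta$, by the Chernoff bound.

As $T\to\infty$, the expected number of batches is $(1+o(1))T/k$. Hence $\mathbb E_pC\le(1+o(1))\epsilon\delta T\le\delta T$ eventually, and

$$\mathbb E_pN\le(1+o(1))\,T\Big(\frac1{\kappa\epsilon}+\frac g{\gamma I_\eta}\ln\frac1\delta\Big).$$

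Finally, $I_\eta\to D_g$ as $\eta\to0$, and $g=\gamma r/k$ can be taken arbitrarily close to the maximizer in the definition of $D^*$. ∎
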